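# An Abel–Ruffini Theorem for Generalized Nested Logit Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who learns through a random utility model is implicitly running Follow the Regularized Leader. For the nested logit, the regularizer and the period-to-period update of the choice probabilities have closed forms. We determine when this remains true if nests overlap. If an overlapping nest has an irrational nesting parameter, the regularizer cannot be written with algebraic operations, exponentials, logarithms and indefinite integrals, whatever the allocation parameters. For rational nesting parameters we give a classification valid for almost all allocations. Besides the nested logit there are exactly four exceptional families, and their nesting parameters lie in $\{1/4,1/3,1/2,2/3,3/4\}$. One of them contains a simple new entropic regularizer. The same classification governs demand inversion and the scoring rules of the associated prediction markets.

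## 1. Introduction

The random utility model (RUM) describes a decision maker (DM) who picks the best alternative after her payoffs have been perturbed by random shocks. Melo (2021) turns it into a learning rule, the Social Surplus Algorithm (SSA), by applying it to cumulative payoffs. He proves that the SSA is Hannan consistent for every generalized nested logit (GNL) model. He also shows that it coincides with Follow the Regularized Leader (FTRL) when the regularizer is the convex conjugate of the social surplus.

For the nested logit (NL), whose nests are disjoint, Melo obtains more. The regularizer is an explicit sum of entropies, and tomorrow's choice probabilities are an explicit function of today's probabilities and payoffs. This extends the exponential weights recursion. No such formulas are given for the models with overlapping nests, although their choice probabilities are equally explicit.

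This paper asks whether the missing formulas exist. We make three contributions.

First, we prove that an overlapping nest with an irrational parameter rules out a closed form. No genericity is required, so the result applies to the paired combinatorial and ordered models with their usual symmetric allocations. A rational parameter with denominator at least five has the same effect, provided the nest also has a member of its own.

Second, we classify the nest structures and nesting parameters that admit a closed form for almost all allocations. Overlap is possible in exactly four families. In each of them the problem reduces to a polynomial equation of degree at most four.

Third, we exhibit a RUM with two nests of arbitrary size and overlap whose regularizer is a signed sum of entropies.

In §2 we set up the model and define closed forms. The impossibility theorem is in §3 and the classification is in §4. §5 gives two applications, §6 reviews related work, and §7 concludes. All proofs are in Appendix A.

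**Notation.** The alternatives are $A=\{1,\dots,N\}$, and $\Delta_N$ is the simplex over $A$. Products, exponentials and logarithms of vectors are taken coordinatewise. Fractions such as $\lambda=n/m$ are in lowest terms.

## 2. The GNL model and its regularizer

### 2.1. The model

A GNL model (McFadden 1978; Wen and Koppelman 2001) consists of nests $\mathcal N_1,\dots,\mathcal N_K$ covering $A$, nesting parameters $\lambda_k\in(0,1]$, and allocations $\alpha_{ik}>0$ for $i\in\mathcal N_k$. Put $p_k=1/\lambda_k$. For $y\in\mathbb R^N_{++}$ define

$$
g_k=\Big(\sum_{i\in\mathcal N_k}(\alpha_{ik}y_i)^{p_k}\Big)^{\lambda_k},\qquad
q_{ik}=\Big(\frac{\alpha_{ik}y_i}{g_k}\Big)^{p_k},\qquad z_{ik}=g_kq_{ik},
$$

with $q_{ik}=0$ for $i\notin\mathcal N_k$. The generator is $G=\sum_kg_k$. We call $z_{ik}$ the *flow* of alternative $i$ through nest $k$. The flows satisfy

$$
g_k=\sum_iz_{ik},\qquad \alpha_{ik}y_i=q_{ik}^{\lambda_k}g_k=z_{ik}^{\lambda_k}g_k^{1-\lambda_k}\quad(i\in\mathcal N_k).\tag{1}
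$$

The customary normalization $\sum_k\alpha_{ik}=1$ amounts to rescaling $y$ and plays no role in our theorems.

Let $H_i(y)=\sum_kz_{ik}$. The map $H$ is a bijection of $\mathbb R^N_{++}$, homogeneous of degree one, and we write $\Phi=H^{-1}$. Given a learning parameter $\eta>0$, the social surplus is $\varphi(\theta)=\eta\log G(e^{\theta/\eta})$, up to a constant. After payoffs $u_1,\dots,u_t$ the SSA plays $x_{t+1}=\nabla\varphi(u_1+\dots+u_t)$. Its regularizer and recursion are (Fosgerau et al. 2020; Melo 2021, §4.3)

$$
\mathcal R(x)=\eta\langle x,\log\Phi(x)\rangle,\qquad
x_{t+1}=U(x_t,u_t):=\nabla\varphi\big(\eta\log\Phi(x_t)+u_t\big).\tag{2}
$$

Some overlaps are only apparent. A nest with $\lambda_k=1$ can be split into singletons, a singleton can be given $\lambda_k=1$, and nests with proportional functions $g_k$ can be merged. None of this changes $G$.

**Assumption 1.** We have $\lambda_k=1$ if and only if $\mathcal N_k$ is a singleton, and no two of the functions $g_k$ are proportional.

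A nest is *proper* if it is not a singleton. An alternative is *shared* if it belongs to at least two nests, and *private* otherwise. The NL is the case with no shared alternatives.

### 2.2. Closed forms

We use Liouville's notion of a function expressible by quadratures.

**Definition 1.** A real-analytic function $f$ on an open subset of $\mathbb R^d$ has a *closed form* if, on some complex ball centered in that subset, there are meromorphic functions $t_1,\dots,t_r$ with the following properties. Put $F_j=\mathbb C(x_1,\dots,x_d,t_1,\dots,t_j)$. The components of $f$ lie in $F_r$, and for each $j$ either

- all the derivatives $\partial t_j/\partial x_i$ lie in $F_{j-1}$ (a *primitive* step), or
- all the ratios $(\partial t_j/\partial x_i)/t_j$ lie in $F_{j-1}$ (an *exponential* step).

The definition covers every finite expression built from constants, arithmetic, exponentials, logarithms, arbitrary powers and indefinite integrals. Since it is local, it also covers piecewise formulas. It does not cover general infinite series or definite integrals with parameters. On $\Delta_N$ we use $N-1$ of the coordinates as variables.

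**Proposition 1.** *If one of the following has a closed form, then all do: the regularizer $\mathcal R$, the map $\Phi$, the update rule $U$, and the flows as functions of $x=H(y)$.*

In that case we call the model *explicit*.

Join each alternative to the nests that contain it. The equations $x=H(y)$ separate over the connected components of this graph. Hence a model is explicit if and only if each of its components is.

## 3. Overlapping nests and the absence of closed forms

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal N_k$ be a proper nest containing a shared alternative. The following statements hold for all allocations.*

*(i) If $\lambda_k$ is irrational, the model is not explicit. This remains true if Definition 1 also allows steps in which $t_j$ is algebraic over $F_{j-1}$.*

*(ii) If $\mathcal N_k$ also contains a private alternative and $\lambda_k\notin\{1/4,1/3,1/2,2/3,3/4\}$, the model is not explicit.*

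Part (i) places no restriction on the other nests. Their parameters may be rational, equal to $\lambda_k$, or related to it in any other way. It therefore applies directly to the standard specifications.

**Corollary 1.** *With a common irrational nesting parameter, none of the following is explicit:*

- *the paired combinatorial logit with $N\ge3$;*
- *the ordered model of Small (1987), with $N\ge2$ and overlapping nests;*
- *the cross-nested logit of Vovsha (1997) and the product differentiation model of Bresnahan et al. (1997), whenever two nests with different sets of members intersect.*

The proof of part (i) examines the last step of a hypothetical formula that the flows really need. Varying the constant of integration in that step changes the allocations while holding the choice probabilities fixed. Irrationality forces this variation to satisfy a second set of identities. Positivity of the flows then shows that the variation is zero, so the step was not needed.

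The SSA itself remains easy to run, because the DM can store cumulative payoffs. What overlap removes is a formula for updating from her current choice probabilities, which are what an outside observer sees.

## 4. The exceptional models

### 4.1. Classification

Let $d_i$ be the number of nests containing $i$, singletons included. The *overlap* of a model is $e=\sum_i(d_i-1)$.

**Definition 2.** A connected model is *exceptional* if it is of one of the following types.

| Type | Nest structure | Parameters of the proper nests |
|---|---|---|
| I | $e=1$ | all in $\{1/4,1/2,3/4\}$, or all in $\{1/3,2/3\}$ |
| II | $e=2$ | all equal to $1/2$ |
| III | two nests, $e=2$ | both equal to $2/3$ |
| IV | two nests, $e=3$ | both equal to $1/2$ |

The number of private alternatives is unrestricted in every type.

**Theorem 2.** *Fix the nests and nesting parameters of a connected model satisfying Assumption 1.*

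*(i) If the model has a single nest or is exceptional, it is explicit for all allocations.*

*(ii) Otherwise, the allocations for which it is explicit have Lebesgue measure zero.*

Type I shows that none of the five values in Theorem 1(ii) can be omitted. Away from those values, Theorem 2 characterizes the NL.

**Corollary 2.** *Let Assumption 1 hold, and suppose that no nesting parameter lies in $\{1/4,1/3,1/2,2/3,3/4\}$. For almost all allocations, the model is explicit if and only if its nests are disjoint.*

### 4.2. A new regularizer

The exceptional formulas generally involve radicals. In the following case the equation to be solved is linear.

**Proposition 2.** *Consider two nests with $\lambda_1=\lambda_2=1/2$. Give each private alternative allocation $1$, and each shared alternative allocation $1/2$ in both nests. For $x$ in the interior of $\Delta_N$ let $X_k=\sum_{i\in\mathcal N_k}x_i$ and $w_k=X_k/(X_1+X_2)$. Then $\Phi_i(x)=\sqrt{x_iw_k}$ if $i$ is private to nest $k$, and $\Phi_i(x)=2\sqrt{x_iw_1w_2}$ if $i$ is shared. Consequently*

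$$
\mathcal R(x)=\frac\eta2\Big[\sum_ix_i\log x_i+\sum_{k=1}^2X_k\log\frac{X_k}{X_1+X_2}\Big]+\eta\,(X_1+X_2-1)\log2 .
$$

For disjoint nests, $X_1+X_2=1$ and we recover the NL regularizer. In general, (2) gives an explicit analogue of exponential weights. By Melo (2021, Prop. 2), with tuned $\eta$ its regret over $T$ periods is at most $u_{\max}\sqrt{6T\log N}$ when $\|u_t\|_\infty\le u_{\max}$.

With four or more shared alternatives this model is explicit without being exceptional. The null set in Theorem 2(ii) can therefore be nonempty.

## 5. Demand inversion and prediction markets

Estimation from market shares (Berry 1994) or conditional choice probabilities (Hotz and Miller 1993) begins by recovering utilities from $x$. In the GNL model,

$$\theta_i-\theta_N=\eta\log\big(\Phi_i(x)/\Phi_N(x)\big).$$

Because $G(\Phi(x))=1$ on the simplex, these differences have a closed form exactly when $\Phi$ does. Theorems 1 and 2 thus delimit the GNL models to which Berry's inversion formula for the NL can be extended.

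Melo (2021, §6) also uses $\varphi$ as the cost function of a prediction market. A trader who moves prices from $x$ to $x'$ earns $\eta\log\Phi_i(x')-\eta\log\Phi_i(x)$ if outcome $i$ occurs. The market's scoring rule is therefore $\eta\log\Phi$, and it has a closed form exactly when the model is explicit.

## 6. Related literature

The entropic representation of the NL appears in Verboven (1996) and Fosgerau et al. (2020), and Melo (2021) uses it for FTRL. For the cross-nested logit, Bekhor and Prashker (1999) give an entropy program whose variables are the flows. Our question is whether those variables can be eliminated.

The closest work in economics starts from the other side. Fosgerau, Monardo and de Palma (2024) and Monardo, Fosgerau and de Palma (2026) specify closed-form inverse demands with overlapping groups. These models parallel the product differentiation and cross-nested models, but are in general different demand systems. Our results show that such a departure is necessary outside the cases identified above. We know of no earlier impossibility theorem or classification for the GNL family.

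The general tools are classical. Ritt (1925) studied elementary functions of one variable with elementary inverses. The descent through a tower by means of residues follows Rosenlicht (1969), whose theorem Bronstein et al. (2008) apply to the Lambert function. The first step of Lemma 1 is the Kolchin–Ostrowski argument (Kolchin 1968), and Lemmas 3 and 4 are standard (for Lemma 3 see Khovanskii 2014). Bajaj (1988) used Galois theory to rule out formulas in geometric optimization, and Rowland and Wu (2024) study algebraic degrees in the related problem of matrix scaling. The new ingredients here are the rigidity statement of Lemma 2 and the reduction of all nest structures to the curves of Lemma 6.

## 7. Final remarks

For almost all allocations, a GNL learner has a closed-form regularizer only if each component of her model is a single nest or one of four exceptional types. We have not determined every explicit model. When all nesting parameters in a component are rational and Theorem 1(ii) does not apply, the null set of Theorem 2(ii) remains to be described. Generators with several levels of overlapping nests are also left open.

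## Appendix A. Proofs

Write $\partial_j=y_j\,\partial/\partial y_j$. Then $\partial_ig_k=z_{ik}$ and

$$
\partial_jz_{ik}=z_{ik}\big(p_k1_{i=j}-(p_k-1)q_{jk}\big).\tag{3}
$$

Thus the Hessian of $G$ in $\log y$ is $\operatorname{diag}(H)$ plus a positive semidefinite matrix. For $x>0$, the function $G(y)-\langle x,\log y\rangle$ is coercive in $\log y$. Hence $H$ is a real-analytic diffeomorphism of $\mathbb R^N_{++}$.

### A.1. Proof of Proposition 1

Closed forms are preserved by differentiation and by birational changes of variables. A variable on which a function does not depend can be removed from its tower by fixing it at a generic value.

Let $X=\sum_ix_i$ and $\Omega(x)=\langle x,\log\Phi(x)\rangle$. Homogeneity gives $\Omega(x)=X\mathcal R(x/X)/\eta+X\log X$. The function $\Omega-X$ is the conjugate of $G$ as a function of $\log y$, so $\partial\Omega/\partial x_i=1+\log\Phi_i$. This proves the equivalence for $\mathcal R$ and $\Phi$. The definition of the flows and (1) prove it for $\Phi$ and the flows.

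By (2), a closed form for $\Phi$ gives one for $U$. Conversely, put $\psi_i=\eta\log(\Phi_i/\Phi_N)$ for $i<N$, and let primes denote the first $N-1$ coordinates. Then

$$\frac{\partial U'}{\partial x}=\frac{\partial U'}{\partial u'}\,\frac{\partial\psi}{\partial x}.$$

The first factor is invertible, because $\eta\,\partial U/\partial u\succeq\operatorname{diag}(U)-UU^\top$. So a closed form for $U$ yields $\psi$ by primitive steps, and then $\Phi$ through $G(\Phi(x))=X$. ∎

### A.2. Proof of Theorem 1(i)

Call a nest rational or irrational according to its parameter. Let $\mathcal M$ be the field of meromorphic functions of $\log y\in\mathbb C^N$. Every $q_{ik}$ lies in $\mathcal M$, and $g_k$ is algebraic over $\mathcal M$ when nest $k$ is rational.

**Lemma 1.** *The functions $g_k$ of the irrational nests are algebraically independent over $\mathcal M$.*

*Proof.* Otherwise take a relation among Laurent monomials in these functions with the fewest terms, normalized so that one term is $1$. Since $\partial_ig_k/g_k\in\mathcal M$, applying $\partial_i$ gives a shorter relation. So every term is constant, and some nontrivial monomial $f=\prod_lg_l^{\nu_l}$ lies in $\mathcal M$.

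Among the nests with $\nu_k\ne0$, choose one with $\lambda_k$ smallest, and pick $i\in\mathcal N_k$. Put $s=\log y_i$. For an irrational nest $l$ containing $i$, write

$$g_l=\alpha_{il}(e^{p_ls}+e^{p_l\beta_l})^{\lambda_l},$$

where $\beta_l$ is a real function of the other coordinates. As a function of $s$, $q_{il}$ has simple poles with residue $\lambda_l$ at the points $\beta_l+\sqrt{-1}\,\pi\lambda_l(2\mathbb Z+1)$.

If $l\ne k$ and $\lambda_l=\lambda_k$, then $\beta_l\not\equiv\beta_k$ by Assumption 1. Fix the other coordinates at generic real values. Then $\partial_if/f=\sum_l\nu_lq_{il}$ has residue $\nu_k\lambda_k\notin\mathbb Z$ at $\beta_k+\sqrt{-1}\,\pi\lambda_k$. This is impossible for a meromorphic $f$. ∎

Choose a $\mathbb Q$-linear map $\sigma:\mathbb C\to\mathbb Q$ with $\sigma(1)=0$ such that $\mu_k:=\sigma(\lambda_k)$ is nonzero for every irrational nest. For rational nests $\mu_k=0$.

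**Lemma 2 (rigidity).** *Suppose that functions $\kappa_{ik},\gamma_k,\tau_i$ and complex constants $c_{ik},r_{ikl}$ satisfy, on a nonempty open set of $y$,*

$$\textstyle\sum_iq_{ik}\kappa_{ik}=0\quad\text{for all }k,\tag{4}$$

$$\textstyle\sum_kg_kq_{ik}(\kappa_{ik}+\gamma_k)=0\quad\text{for all }i,\tag{5}$$

$$\lambda_k\kappa_{ik}+\gamma_k=\tau_i+c_{ik}\quad\text{for }i\in\mathcal N_k,\tag{6}$$

$$\mu_k\kappa_{ik}-\mu_l\kappa_{il}=r_{ikl}\quad\text{for }i\in\mathcal N_k\cap\mathcal N_l.\tag{7}$$

*Suppose also that $c_{ik}=c_{il}$ whenever $k,l$ are rational nests containing $i$. Then all $\kappa_{ik}$ and $\gamma_k$ vanish.*

*Proof. Step 1: a uniform bound.* Regard (4)–(6) as a linear system, with arbitrary $g_k>0$ and arbitrary positive probability vectors $q_{\cdot k}$ on the nests. Equations (4) and (6) say that

$$
\gamma_k=\sum_jq_{jk}(\tau_j+c_{jk}),\qquad \kappa_{ik}+\gamma_k=p_k(\tau_i+c_{ik})-(p_k-1)\gamma_k .
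$$

So (5) is a square system in $\tau$. Take $i$ with $|\tau_i|$ largest, and let $\bar p$ be the average of the $p_k$ with weights $g_kq_{ik}$. Then

$$\bar p|\tau_i|\le(\bar p-1)|\tau_i|+(2\bar p-1)\|c\|_\infty.$$

The system therefore has a unique solution. It is rational in $(q,g)$ and bounded uniformly in $(q,g)$.

After clearing the determinant, (7) is a polynomial identity in $q(y),g(y)$. By analyticity it holds for all $y>0$. By Lemma 1 it continues to hold when the $g_k$ of the irrational nests are replaced by arbitrary positive numbers. We use this freedom below.

*Step 2: the constants in (7) vanish.* Let $y_i\to\infty$. Then $q_{ik}\to1$ in every nest containing $i$. By (4) and boundedness, $\kappa_{ik}\to0$. Hence $r_{ikl}=0$.

*Step 3: two irrational nests.* Let $k\ne l$ be irrational nests containing $i$, and put $c=c_{il}-c_{ik}$. We show that $c=0$. Since $g_k/g_l$ is not constant, we can fix $y$ with $q_{\cdot k}\ne q_{\cdot l}$. Set $g_k=\varepsilon^{-2}$ and $g_l=\varepsilon^{-1}$, and let $\varepsilon\to0$.

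By (5), $\kappa_{jk}+\gamma_k=O(\varepsilon)$ on $\mathcal N_k$. By (4), both $\gamma_k$ and $\kappa_{jk}$ are $O(\varepsilon)$. Then (7) gives $\kappa_{jl}=O(\varepsilon)$ on $\mathcal N_k\cap\mathcal N_l$, and (6) gives $\gamma_l=c+O(\varepsilon)$.

If $\mathcal N_l\not\subseteq\mathcal N_k$, then (5) gives $\kappa_{jl}\to-c$ on $\mathcal N_l\setminus\mathcal N_k$. Equation (4) for nest $l$ forces $c=0$.

If $\mathcal N_l\subseteq\mathcal N_k$, then (5) gives

$$q_{jk}(\kappa_{jk}+\gamma_k)=-\varepsilon c\,q_{jl}+O(\varepsilon^2)\qquad(j\in\mathcal N_k).$$

Summing over $j$ yields $\gamma_k=-\varepsilon c+O(\varepsilon^2)$. By (7) and (4),

$$
0=\sum_jq_{jl}\kappa_{jk}=\varepsilon c\Big(1-\sum_{j\in\mathcal N_k}q_{jl}^2/q_{jk}\Big)+O(\varepsilon^2).
$$

The last sum exceeds $1$ by the Cauchy–Schwarz inequality, so again $c=0$.

*Step 4: an irrational and a rational nest.* Absorbing constants into $\tau$, we may now assume that $c_{jk}=0$ on irrational nests and $c_{jl}=c_j$ on rational nests. We may also take $c_j=0$ unless $j$ lies in nests of both kinds.

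Let $i$ lie in an irrational nest $k$ and in a rational nest. By (7), $\kappa_{ik}=0$. Pick $j\in\mathcal N_k\setminus\{i\}$, and fix $y_i$, $y_j$ and $g_k=b>0$. Send the other coordinates of $y$, and the $g$'s of the other irrational nests, to zero. Pass to a subsequence along which the solution converges. In the limit (4) gives $\kappa_{jk}=0$, so $\tau_i=\tau_j=\gamma_k=:\tau$.

Let $G^0(y_i,y_j)$ be the limit of the sum of the rational $g_l$, and put $W=c_i\partial_iG^0+c_j\partial_jG^0$. By (3) and homogeneity, equation (5) becomes

$$
\tau\,(b\,q_{hk}+\partial_hG^0)+\partial_hW=0,\qquad h\in\{i,j\}.
$$

For every $b>0$ this holds with some $\tau$. So wherever $(\partial_iW,\partial_jW)\ne0$, the vectors $(q_{ik},q_{jk})$ and $(\partial_iG^0,\partial_jG^0)$ are parallel. That cannot happen on an open set: $\partial_jG^0/\partial_iG^0$ is algebraic, while $q_{jk}/q_{ik}$ is a positive multiple of $(y_j/y_i)^{p_k}$.

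Hence $W=\partial_iW+\partial_jW\equiv0$. Letting $y_j\to0$ gives $c_i=0$. All the constants in (6) now vanish, and uniqueness in Step 1 completes the proof. ∎

*Proof of Theorem 1(i).* Suppose that the flows lie in a tower $F_0\subseteq\dots\subseteq F_r$, with algebraic steps allowed. Let $j$ be the least index such that all flows are algebraic over $F_j$.

We first show that $j\ge1$. Let $k$ be the nest in the statement. Because it has a shared member, (1) expresses $\log y$ through the $q$'s and the $g_l$ with $l\ne k$. These functions therefore generate a field of transcendence degree at least $N$ over $\mathbb C$. By Lemma 1, $g_k$ is transcendental over that field. So the flows are not all algebraic over $F_0=\mathbb C(x)$.

Put $F=F_{j-1}$ and $t=t_j$. By minimality $t$ is transcendental over $F$, so its step is primitive or exponential. The field $L=F(t,z)$ is finite over $F(t)$ and closed under each $D_h=\partial/\partial x_h$.

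Let $\delta$ be the derivation of $L$ that vanishes on $F$, with $\delta t=1$ for a primitive step and $\delta t=t$ for an exponential step. Its kernel consists of the elements algebraic over $F$. The commutator $[\delta,D_h]$ vanishes on $F$ and on $t$, hence on $L$.

Define $\kappa_{ik}=\delta q_{ik}/q_{ik}$ and $\gamma_k=\delta g_k/g_k$. Applying $\delta$ to $\sum_iq_{ik}=1$ and $\sum_kg_kq_{ik}=x_i$ gives (4) and (5).

For any two nests $k,l$ containing $i$, the ratio $q_{ik}^{\lambda_k}g_k/(q_{il}^{\lambda_l}g_l)$ is constant by (1). Take its logarithmic $D_h$-derivative and apply $\delta$. Since $\delta(D_hf/f)=D_h(\delta f/f)$, we obtain

$$
\lambda_k\kappa_{ik}+\gamma_k-\lambda_l\kappa_{il}-\gamma_l=c\in\mathbb C.\tag{8}
$$

This gives (6). If both nests are rational, a power of the constant ratio is a Laurent monomial in $q$ and $g$, so $c=0$.

It remains to verify (7). View $L$ as a function field of one variable over $F$, and multiply (8) by $dt/\delta t$. Taking residues at a place $v$ gives

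$$
\lambda_kv(q_{ik})+v(g_k)-\lambda_lv(q_{il})-v(g_l)=c'\,v(t),
$$

where $c'=0$ for a primitive step and $c'=c$ for an exponential step. Applying $\sigma$ yields

$$\mu_kv(q_{ik})-\mu_lv(q_{il})=\sigma(c')v(t).$$

For a common denominator $M$, the element $q_{ik}^{M\mu_k}q_{il}^{-M\mu_l}t^{-M\sigma(c')}$ thus has no zeros or poles. It is algebraic over $F$, so $\delta$ kills it. This is (7), with $r_{ikl}=\sigma(c')$.

By Lemma 2, $\delta$ kills every flow. The flows are then algebraic over $F_{j-1}$, contrary to the choice of $j$. ∎

### A.3. Radicals and limits

When all nesting parameters are rational, $\Phi$ is algebraic over $\mathbb C(x)$. We call such a model *solvable* if $\Phi$ is expressible by radicals over $\mathbb C(x)$.

**Lemma 3.** *A model with rational nesting parameters is explicit if and only if it is solvable.*

*Proof.* Radicals are exponential steps. For the converse, follow the Galois group of the minimal polynomial of $\Phi_i$ up the tower. A transcendental step leaves it unchanged.

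Suppose that $t_j$ has degree $d$ over $F_{j-1}$. For a primitive step, $d\,t_j-\operatorname{Tr}t_j$ is constant, so $t_j\in F_{j-1}$. For an exponential step, $t_j^d/\operatorname{Norm}t_j$ is constant, so the extension is cyclic. The groups therefore form a subnormal chain with cyclic quotients, and the last group fixes $\Phi_i$. Their fixed fields form a radical tower containing $\Phi_i$. ∎

**Lemma 4.** *Let $P\in\mathbb C[\varepsilon,x,Y]$ be nonzero, and let $P_0$ be the coefficient of its lowest power of $\varepsilon$. If all roots $Y$ of $P$ are expressible by radicals over $\overline{\mathbb C(\varepsilon)}(x)$, then all roots of $P_0$ are expressible by radicals over $\mathbb C(x)$.*

*Proof.* Extend the $\varepsilon$-adic valuation to $\overline{\mathbb C(\varepsilon)}$. Its Gauss extension to $\overline{\mathbb C(\varepsilon)}(x)$ has residue field $\mathbb C(x)$. Extend it further to the splitting field of $P$. The residue extension is Galois, and its group is a quotient of the decomposition group, hence solvable. By Gauss's lemma, $P_0$ splits in it. ∎

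Call allocations *generic* if they are algebraically independent over $\mathbb Q$. Almost all allocations are generic. Almost all normalized allocations are rescalings of generic ones, by Fubini's theorem.

Let $Q\in\mathbb Q[\alpha,x,Y]$ be the irreducible polynomial satisfied by $\Phi_i(x;\alpha)$. For generic $\alpha$ in an algebraically closed field $\mathbb K$, the Galois group of $Q$ over $\mathbb K(x)$ does not depend on $\alpha$ or $\mathbb K$. Its roots are conjugate over $\mathbb Q(\alpha,x)$, so if one is expressible by radicals, all are.

Multiplying generic allocations by rational powers of $\varepsilon$ leaves them generic. We may clear fractional exponents by replacing $\varepsilon$ with a power of itself. By Lemma 4, solvability with generic allocations therefore passes to any finite limit of $\Phi_i$ obtained by scaling the $\alpha_{ik}$ and $x_i$ by such powers. If only $x$ is scaled, we may use the minimal polynomial over $\mathbb C(x)$, and genericity is unnecessary. We use three limits.

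**Deleting an alternative.** Replace $x_j$ by $\varepsilon x_j$. The solution $y$ stays bounded because $G(y)=\sum_ix_i$, and $y_j\to0$ by (1). Every limit point solves the model without $j$, so the solution converges.

**Deleting a membership.** If $i$ is shared, replace $\alpha_{ik}$ by $\varepsilon\alpha_{ik}$. In the limit $i$ leaves nest $k$.

**Freezing nest $l$ at its member $j$.** Multiply $x_j$ and $\alpha_{jl}$ by $\varepsilon^{-1}$, and the other $\alpha_{il}$ by $\varepsilon^{\lambda_l-1}$. In the limit, the equation for $j$ becomes $y_j=x_j/\alpha_{jl}$. Every other member $i$ has flow

$$z_{il}=x_j^{1-p_l}(\alpha_{il}y_i)^{p_l}.$$

Disjoint nests can be frozen simultaneously.

In the last two limits the equations converge locally in $C^1$, once the equation for a frozen member is multiplied by $\varepsilon$. The limiting system has a positive solution with invertible Jacobian, by the convexity argument following (3). The implicit function theorem then gives convergence of the solutions.

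### A.4. Proof of Theorem 1(ii)

Restrict to the component containing nest $k$. By part (i) we may assume that all its parameters are rational. Then $\lambda_k=n/m$ with $m\ge5$.

Suppose that the model is solvable. Delete all alternatives except a shared member $i$ and a private member $j$ of nest $k$. Now $G=g_k+c\,\alpha_{ik}y_i$ with $c>0$. Put $v=q_{ik}^{1/m}$, $\xi=x_j/(x_i+x_j)$ and $w=v^m/(1-\xi)$. Then

$$
\xi=\frac{1-v^m}{1+cv^n},\qquad (1-w)^m=\phi\,w^n,\quad\text{where }\phi=\frac{(c\xi)^m}{(1-\xi)^{m-n}} .
$$

The map $w\mapsto(1-w)^m/w^n$ has three branch points, with cycle types $(m)$, $(n,m-n)$ and a transposition. The transposition thus exchanges two points at distance $n$ along the $m$-cycle. Since $\gcd(n,m)=1$, the Galois group over $\mathbb C(\phi)$ is $S_m$.

As $[\mathbb C(\xi):\mathbb C(\phi)]=m$, the Galois group $\Gamma$ over $\mathbb C(\xi)$ has index at most $m$ in $S_m$. It is therefore $S_m$, $A_m$, or isomorphic to $S_{m-1}$.

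The field $\mathbb C(\xi,w)$ contains $v^m$ and $v^n$, so it equals $\mathbb C(v)$. The polynomials $1-v^m$ and $1+cv^n$ have at most one common root, and none when $m$ is odd. Hence $w$ has degree at least $m-1$ over $\mathbb C(\xi)$. For $m=5$ its degree is $5$, which excludes $\Gamma\cong S_4$.

In all remaining cases, every solvable quotient of $\Gamma$ has order at most two. So $w$ is not expressible by radicals, a contradiction. ∎

### A.5. Proofs of Theorem 2(i) and Proposition 2

For a single nest, $z_{ik}=x_i$. In an exceptional model, the constraints $\sum_kz_{ik}=x_i$ leave $e$ unknown flows. It suffices to show that they lie in an extension of $\mathbb C(x)$ of degree at most four. Let $P_k$ be the sum of $x_j$ over the private members of nest $k$.

*Type I.* Let $i$ be the shared alternative and $z=z_{i1}$. By (1),

$$
\alpha_{i2}\,z^{\lambda_1}(z+P_1)^{1-\lambda_1}=\alpha_{i1}(x_i-z)^{\lambda_2}(x_i-z+P_2)^{1-\lambda_2}.
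$$

Raising to the power $3$ or $4$ gives a nontrivial polynomial equation of degree at most four.

*Type II.* The relations $z_{ik}g_k/\alpha_{ik}^2=z_{il}g_l/\alpha_{il}^2$, which also hold for singletons, give two equations of degree at most two in the two unknown flows. They are the first-order conditions of

$$\sum_{i,k}z_{ik}\log(z_{ik}/\alpha_{ik}^2)+\sum_kg_k\log g_k,$$

whose Hessian in $z$ is positive definite. So the positive solution is nondegenerate, and so are its conjugates over $\mathbb C(x)$. By Bézout's theorem there are at most four.

*Types III and IV.* Consider two nests with common parameter $(m-1)/m$ and $s$ shared alternatives. Put $r=(g_2/g_1)^{1/(m-1)}$ and $c_i=(\alpha_{i1}/\alpha_{i2})^{m/(m-1)}$. For shared $i$, (1) gives $z_{i1}/z_{i2}=c_ir$. All flows are then rational in $r$ and $x$, and $r^{m-1}g_1=g_2$ reads

$$
\sum_{i\text{ shared}}x_i\,\frac{c_ir^m-1}{1+c_ir}+P_1r^{m-1}-P_2=0.\tag{9}
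$$

Clearing denominators gives a nontrivial equation of degree at most $s+m-1$. This equals four in both types.

In Proposition 2 we have $m=2$ and $c_i=1$, so (9) gives $r=X_2/X_1$. Since $g_1+g_2=1$, we get $g_k=w_k$, and $z_{i1}=x_iw_2$ for shared $i$. The formulas follow from (1) and (2). ∎

### A.6. Proof of Theorem 2(ii)

We use the *uniform position theorem*: in characteristic zero, the Galois group of the generic hyperplane section of an irreducible projective curve of degree $D$ is $S_D$ (Arbarello et al. 1985, Ch. III, §1).

**Lemma 5.** *Let $(f_0,\dots,f_d)$ be the coordinates of an irreducible affine curve of degree $D$ over an algebraically closed field $\mathbb K_0$ of characteristic zero. Let $c_1,\dots,c_d$ be algebraically independent over $\mathbb K_0$, in an algebraically closed extension $\mathbb K$. If a point of the curve with*

$$x_1=f_0+c_1f_1+\dots+c_df_d\tag{10}$$

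*is expressible by radicals over $\mathbb K(x_1)$, then $D\le4$.*

*Proof.* The Galois group over $\mathbb K_0(c,x_1)$ is $S_D$. The group over $\mathbb K(x_1)$ is a normal subgroup, and it is transitive because the curve is irreducible. For $D\ge5$ it therefore contains $A_D$. ∎

The degree $D$ is the number of poles, with multiplicity, of a generic linear combination of the coordinates on the normalized curve. In particular, it is at least the degree of each coordinate function.

We describe small models by listing their nests, with nesting parameters as subscripts. An underline marks the member at which a nest is frozen in the proof. Write $\lambda=n/m$ and $\lambda'=n'/m'$.

**Lemma 6.** *Let the allocations be generic.*

*(a) Let $\{1,2\}_\lambda$ be accompanied by $\{1,\underline3\}_{\lambda'}$, or by $\{1\}$ with $\lambda'=1$. Solvability requires $\operatorname{lcm}(m,m')\le4$.*

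*(b) For $\{1,2\}_\lambda,\{1,\underline3\}_{\lambda'},\{1\}$, solvability requires $\lambda=\lambda'=1/2$.*

*(c) Let $\{1,2\}_\lambda$ be accompanied by $\{1,\underline2\}_{\lambda'}$, or by $\{1,\underline3\}_{\lambda'},\{\underline2\}$, or by $\{1\},\{\underline2\}$ with $\lambda'=1$. Solvability requires $(\lambda,\lambda')\in\{(\frac12,\frac12),(\frac12,1),(\frac23,\frac23)\}$.*

*(d) For two nests with the same $s\ge3$ members and common parameter $(m-1)/m$, solvability requires $s+m\le5$.*

*(e) If all proper nests have parameter $1/2$, none of the following is solvable.*

| Pattern | Nests |
|---|---|
| P1 | $\{1,2\},\{1,3\},\{1,4\},\{1\}$ |
| P2 | $\{1,2\},\{1,\underline2\},\{1\}$ |
| P3 | $\{1,2\},\{\underline2\},\{1,\underline3\},\{1\}$ |
| P4 | $\{1,2\},\{1,3\},\{\underline2\},\{\underline3\}$ |
| P5 | $\{1,2,3\},\{2\},\{1,\underline3\}$ |
| P6 | $\{1,2,3\},\{2\},\{1\},\{\underline3\}$ |
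| P7 | $\{1,2\},\{2,3\},\{1,\underline3\}$ |

*Proof.* Except in (d), freeze as indicated and treat $x_2,x_3,\dots$ as constants. Write $y$ for a constant multiple of $y_1$. The equation for alternative 1 then has the form (10), where the $f$'s are rescaled flows of alternative 1, or sums of them. The coefficients $c$ are algebraically independent of the constants defining the curve, because each carries a free allocation parameter. We compute $D$ and apply Lemma 5. The letters $B,C$ denote generic constants.

(a) The curve is $(f,h)$, with $f^\lambda(1+f)^{1-\lambda}=y$ and $h=y^{1/\lambda'}$. For $M=\operatorname{lcm}(m,m')$ its equation is

$$h^{M\lambda'}=f^{M\lambda}(1+f)^{M(1-\lambda)}.$$

The three exponents have no common factor, so the equation is irreducible and $D=M$.

(b) The curve is $(f,y,y^{1/\lambda'})$, with $f=v^m/(1-v^m)$ and $y=v^n/(1-v^m)$. Its function field is $\mathbb K_0(v,y^{1/n'})$. As a function of $v$, $y$ has $m$ simple poles, so it has degree $mn'$ on the curve. Thus $D\ge\deg y^{1/\lambda'}=mm'$.

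(c) Write $\lambda/\lambda'=a/b$ and $y^{1/\lambda}=w^b$. The curve is

$$(f,h)=\big(w^b(1+w^b)^{\lambda-1},\,w^a\big).$$

No nontrivial substitution $w\mapsto\zeta w$ with $\zeta^a=1$ preserves the poles of $f^m$. So the function field contains $w$, and it has degree $m$ over $\mathbb K_0(w)$.

The function $f$ has a pole of order $m-n$ over each of the $b$ roots of $1+w^b$. Over $w=\infty$, $h$ has poles of total order $am$, and $f$ grows no faster because $b\lambda\le a$. Hence $D=am+b(m-n)$. This is at most four only for the three listed pairs.

(d) Equation (9), with $P_1=P_2=0$, is the generic hyperplane section of the curve $r\mapsto[\phi_1:\dots:\phi_s]$, where $\phi_i=(c_ir^m-1)/(1+c_ir)$. No two $\phi_i$ have a common zero. The only preimage of $[1:0:\dots:0]$ is $r=-1/c_1$, where $\phi_2/\phi_1$ has a simple zero. So the parametrization is birational and $D=s+m-1$. The uniform position theorem applies directly.

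(e) In P1 the curve is $(f,y)$. Up to an additive constant, $f$ is a sum of three square roots of coprime squarefree quadratics in $y$. It has eight conjugates over $\mathbb K_0(y)$, so $D\ge8$.

In P2 and P3 the curve is $(y^2/s,\,y,\,y^2)$ on the conic $s^2=1+y^2$. There are two simple poles at $s=0$ and two double poles at infinity, so $D=6$.

In P4 the curve is $(Y/s,Y/s')$, where $Y=y^2=s^2-B=s'^2-C$. The squared ratio of the coordinates determines $Y$, and then $s$ and $s'$ are determined. There are two simple poles at each of $s=0$, $s'=0$ and infinity, so $D=6$.

In P5 and P6, rescale so that the large nest has $g^2=Y+y_2^2+B$, with $Y=y^2$. Put $r=y_2/g$. The equation for alternative 2 and the flow $f$ of alternative 1 become

$$
g=\frac{x_2}{r^2+Cr},\qquad Y=g^2(1-r^2)-B,\qquad f=\frac Yg .
$$

The pair $(f,Y)$ determines $g$, $r^2$ and $r$. At $r=0$ and $r=-C$, $f$ has simple poles and $Y$ has double poles. At infinity $f$ has a double pole. So the curve $(f,Y)$ of P5 has $D=6$.

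The curve of P6 is $(f,\sqrt Y)$. If $Y$ were a square in $\mathbb K_0(r)$, then

$$(r^2+Cr)^2+x_2^2(r^2-1)/B=(r^2+Cr+d)^2$$

for some $d$. The linear coefficient would force $d=0$, contradicting the constant coefficient. So the curve is a double cover of the $r$-line, and $D\ge\deg f=8$.

In P7, rescale so that nest $\{1,2\}$ has $g^2=Y+y_2^2$, with $Y=y^2$. The flow of alternative 2 through $\{2,3\}$ is $Cy_2^2/s$, where $s^2=y_2^2+B$. Let $f$ and $z$ be the flows of alternatives 1 and 2 through $\{1,2\}$. Then

$$
z=x_2-\frac{C(s^2-B)}s,\qquad g=\frac{s^2-B}z,\qquad f=g-z,\qquad Y=g^2-s^2+B .
$$

The curve is $(f,Y)$. At the two zeros of $z$ and at infinity, $Y$ has double poles and $f$ has simple ones. At $s=0$, $f$ has a simple pole and $Y$ is finite. Thus $s=0$ is the only preimage of its image and is unramified. The parametrization is birational, and $D=7$. ∎

*Proof of Theorem 2(ii).* By Theorem 1(i) we may assume that all parameters are rational. Let a connected model with $K\ge2$ nests be solvable for generic allocations. Every model obtained from it by deletions is then solvable. We show that it is exceptional.

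*Two nests.* If $e=1$, Lemma 6(a) gives Type I. If $e\ge2$, part (c) gives a common parameter $1/2$ or $2/3$. Part (d) then gives $e\le3$ or $e=2$, respectively. These are Types II, III and IV.

*At least three nests: all proper nests have parameter $1/2$.* If only one alternative is shared, at least two nests are proper, and part (b) applies to every pair of proper nests.

Otherwise, call a nest *central* if it has at least two shared members. Let a proper nest $l$ meet a central nest $k$. If they have two common members, deletions produce the first pattern of (c). If not, they produce the second. In both cases $\lambda_l=\lambda_k$. By connectedness, the central nests are linked by overlaps and every nest meets one of them. So all proper nests have the same parameter.

Some central nest meets at least two other nests. Indeed, if a central nest meets only one other, that one is central too, and it must meet a third. Such a nest has two distinct members lying in two distinct other nests. This gives the third pattern of (c), so the common parameter is $1/2$.

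*At least three nests: $e=2$.* Connectedness gives $e\ge2$. Suppose that $e\ge3$.

Assume first that two nests have two common members. A third nest meets one of them. If it contains a common member, deletions produce P2, and otherwise they produce P5.

We may therefore assume that any two nests have at most one common member. Recall that each alternative has at most one singleton nest. Three cases remain.

- Some alternative lies in at least four nests. Deletions produce P1.
- Some alternative lies in exactly three nests. Since $e\ge3$ and the model is connected, one of these nests contains another shared alternative. Deletions produce P3.
- Every alternative lies in at most two nests. The nests and shared alternatives are then the vertices and edges of a connected simple graph with at least three edges. Such a graph contains a three-edge path, a three-edge star or a triangle. These produce P4, P6 and P7, respectively.

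Each case contradicts Lemma 6(e). Hence $e=2$, and the model is of Type II. ∎
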